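# PHYLOGENETIC REGRESSION WITHOUT NORMALITY: A STRONG LAW AND ITS EXACT RANGE

Claude

*Autonomous unpublished manuscript*

Ané (2008) proved that generalized least squares estimators converge almost surely as tips are added to a genealogical tree, provided the errors are Gaussian. I show that the same conclusion holds when the trait evolves by any centered Lévy process with finite variance, and more generally by a martingale with dominated jumps. The tree, the sampling order and the design matrix are arbitrary, and a Chebyshev bound holds simultaneously over all sample sizes. When the jump law varies across lineages within a given family, an integral test on the family is necessary and sufficient for convergence on all trees and designs. If the test fails, an estimator whose variance goes to zero can be almost surely unbounded, even on a tree whose tips are all at height one. The main tool is a weak type maximal inequality for nested projections on a tree.

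## 1. Introduction

Traits measured on related species are usually regressed on one another by generalized least squares (GLS), with a covariance matrix read from the genealogy [Felsenstein (1985)]. The asymptotic theory of this method begins with Theorem 1 of Ané (2008). For Gaussian errors with nested covariance matrices, it states that the GLS estimator converges almost surely and in $L^2$, and that a coefficient is strongly consistent exactly when its variance vanishes. Later work treated the Gaussian Ornstein–Uhlenbeck (OU) model [Ho and Ané (2013), Ané, Ho and Roch (2017)]. For the ancestral state on trees of bounded height, Ho and Dinh (2022) identified the variance condition with the "big bang" condition of Fan and Roch (2018).

Many traits, however, appear to change in pulses, and Lévy processes are now fitted to comparative data [Landis, Schraiber and Liang (2013), Duchen et al. (2017)]. Less is known about estimation in such models. Bartoszek (2020) obtained limit theorems for the sample mean on Yule trees with jumps. The closest result is due to Vu et al. (2022), who showed that under the big bang condition the root state of many non-Gaussian processes can be estimated consistently. Their estimator averages a selected subset of tips, its convergence is in probability, and there are no covariates. This paper proves almost sure convergence for the GLS estimator itself, in the full regression model, and determines how far the jump laws can vary before convergence fails.

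*Evolution with jumps.* Let $T_1\subset T_2\subset\cdots$ be trees with branch lengths and a common root $o$. The tree $T_n$ has tips $1,\dots,n$. It is obtained by grafting a segment of positive length, ending at tip $n$, to a point of $T_{n-1}$ that is not a tip. I write $t_e$ for the length of an edge $e$ and $|S|$ for the total length of a set $S$. The inner product and norm of $L^2$ for the length measure are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a point $x$ of the tree, $h_x$ is the indicator of the path from $o$ to $x$. The matrix of shared ancestry is then
$$\mathbf V_n=(\langle h_i,h_{i'}\rangle)_{i,i'\le n},$$
and it is nonsingular.

Lay the grafted segments end to end on the half line, in sampling order, each oriented away from the root. Then $T_n$ is identified with $(0,|T_n|]$ and each of its edges with a half-open interval. The changes of the trait are the increments of a single process $M$, and the total change from the root to tip $i$ is
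$$\varepsilon_i=\int h_i\,dM .$$
In the *Lévy model*, $M$ is a Lévy process with mean $0$ and variance $\sigma^2t$, where $0<\sigma^2<\infty$. Equivalently, each lineage inherits the state of its parent and then follows an independent copy of this process. The covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$ is $\sigma^2\mathbf V_n$. Brownian motion is the case without jumps.

*The linear model.* Let $Y_i=\mathbf X_i\beta+\varepsilon_i$ with $\beta\in\mathbb R^k$. Assume that the matrix $\mathbf X^{(n)}$ with rows $\mathbf X_1,\dots,\mathbf X_n$ has rank $k$ for $n\ge n_0$. Predictors are fixed, or are random and independent of $M$, in which case all statements are conditional on them. The GLS estimator is
$$\hat\beta_n=(\mathbf X^{(n)t}\mathbf V_n^{-1}\mathbf X^{(n)})^{-1}\mathbf X^{(n)t}\mathbf V_n^{-1}\mathbf Y^{(n)}.$$
A component $j$ is fixed throughout, and $v_n$ denotes the $j$th diagonal element of $(\mathbf X^{(n)t}\mathbf V_n^{-1}\mathbf X^{(n)})^{-1}$. This sequence decreases to a limit $v_\infty\ge0$.

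GLS is ordinary least squares on sequentially whitened data, so one might try the classical strong laws. Lai, Robbins and Wei (1979) require every series in the errors with square-summable coefficients to converge almost surely. For whitened errors on a tree, that property is precisely the difficulty. Results for merely uncorrelated errors need an additional rate of decay for $v_n$ [Chen, Lai and Wei (1981)], whereas on a tree $v_n$ can converge arbitrarily slowly.

*Organization.* Section 2 gives examples. Section 3 proves the convergence theorem from a deterministic inequality, which is established in Section 4. Section 5 treats consistency and rates, and Section 6 gives the necessary and sufficient condition. Further models are discussed in Section 7. Two technical lemmas are proved in the appendices.

## 2. Illustration of the main results

Three tips suffice to show why the Gaussian argument does not extend. Take a stem of length one followed by three pendant edges of length one, and let $M$ be a centered Poisson process of rate one. The best linear predictor of $\varepsilon_3$ is $(\varepsilon_1+\varepsilon_2)/3$. If $\varepsilon_1=\varepsilon_2=-2$, it equals $-4/3$. But in that case no jump occurred on the stem, so the conditional mean of $\varepsilon_3$ is $-1$. Whitened errors are therefore not martingale differences.

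Maximal inequalities based on higher moments [Móricz (1976)] do not apply directly either. Over an edge of length $t$, the Poisson increment has kurtosis $3+1/t$, which is unbounded as edges become short. Theorem 1 nevertheless covers this process, and every other centered Lévy process with finite variance.

The situation changes when lineages have different jump laws. Fix $\gamma\ge0$. Suppose each edge carries a Brownian motion plus centered Poisson jumps of some size $a\ge3$, which may depend on the edge. Let the total variance rate be one, with the jumps accounting for a fraction $(\log a)^{-\gamma}$ of it. The covariance matrix is $\mathbf V_n$ for every choice of the sizes. Theorem 6 shows a transition at $\gamma=1$. For $\gamma>1$, all GLS estimators converge almost surely on all trees. For $\gamma\le1$, there is a tree of height one and a choice of sizes for which the estimated ancestral state converges to the truth in $L^2$ but is almost surely unbounded.

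## 3. Convergence of estimators

Let $M$ be a square-integrable càdlàg martingale starting at $0$. Denote its predictable quadratic variation by $\langle M\rangle$, its jump measure by $\mu(dx,dz)$, and the compensator of $\mu$ by $\nu(dx,dz)$ [Jacod and Shiryaev (2003), Chapter II]. Suppose there are a constant $\kappa$, a nonincreasing function $J:(0,\infty)\to[0,\infty)$ and, for each edge $e$ of each $T_n$, a random variable $R_e\ge0$ with $\mathbb ER_e^2\le1$, such that almost surely
$$\langle M\rangle(e)\le\kappa^2t_eR_e,\qquad \nu(e\times\{|z|>r\})\le J(r)\,t_eR_e\quad\text{for all }r>0. \tag{1}$$
Here $R_e$ allows for a random rate of evolution. I say that $M$ has *dominated jumps* if, in addition,
$$2\int_0^\infty rJ(r)\,dr\le\kappa^2. \tag{2}$$

Every Lévy model has dominated jumps. If $\Lambda$ is its Lévy measure, take $R_e=1$, $J(r)=\Lambda(|z|>r)$ and $\kappa=\sigma$. The left side of (2) is then $\int z^2\,d\Lambda\le\sigma^2$.

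**THEOREM 1.** *Assume that $M$ has dominated jumps. There is a constant $C_k$, depending only on the number of predictors, such that for all $m\ge n_0$ and $\lambda>0$,*
$$\mathbb P\Big(\sup_{n\ge m}|\hat\beta_{n,j}-\hat\beta_{m,j}|>\lambda\Big)\le C_k\,\frac{\kappa^2(v_m-v_\infty)}{\lambda^2}. \tag{3}$$
*The estimator $\hat\beta_n$ converges almost surely and in $L^2$, and $\hat\beta_{n,j}$ is strongly consistent if $v_\infty=0$.*

*If the errors have covariance $\sigma^2\mathbf V_n$ with $\sigma>0$, as in every Lévy model, the limit of $\hat\beta_{n,j}$ has mean $\beta_j$ and variance $\sigma^2v_\infty$. Strong consistency then holds if and only if $v_\infty=0$.*

Nothing is assumed about the height of the trees, their degrees, their shortest edges or the size of the predictors. Under normality, Ané's theorem also allows covariance matrices that do not come from a tree. Without normality, no assumption on covariances alone can suffice. By Menshov's theorem [see Kashin and Saakyan (1989)], there are orthonormal variables $\varepsilon_i$ and square-summable $X_i$ for which $\sum X_i\varepsilon_i$ diverges almost surely. Least squares then diverges with $\mathbf V_n=\mathbf I_n$.

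The proof examines how much a single jump can affect the whole sequence of estimates. Let $H_n$ be the span of $h_1,\dots,h_n$, with $H_0=\{0\}$, and let $P_n$ be the orthogonal projection on $H_n$.

**PROPOSITION 2.** *For every $N$, every $f\in L^2(T_N)$ and every $\lambda>0$,*
$$\Big|\Big\{x:\max_{n\le N}|P_nf(x)|>\lambda\Big\}\Big|\le648\,\frac{\|f\|^2}{\lambda^2}.$$

This is proved in Section 4. The stronger inequality $\|\max_n|P_nf|\|\le C\|f\|$ is false, as Section 6 will show.

PROOF OF THEOREM 1. Fix $N\ge m$. Write $\hat\beta_{n,j}=\sum_{i\le n}c_{n,i}Y_i$ and put $\theta_n=\sum_{i\le n}c_{n,i}h_i$, so that
$$\hat\beta_{n,j}-\beta_j=\int\theta_n\,dM,\qquad\|\theta_n\|^2=v_n .$$
Choose $u_1,\dots,u_k\in H_N$ with $\langle u_l,h_i\rangle=X_{il}$ for $i\le N$, and let $K_n=H_n\cap\{u_1,\dots,u_k\}^\perp$. By the Gauss–Markov theorem, $\theta_n$ has the smallest norm among the $\theta\in H_n$ with $\langle\theta,u_l\rangle=\mathbf 1_{l=j}$ for all $l$. Hence $\theta_n\perp K_n$.

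For $m\le a\le n\le b\le N$, we have $\theta_a-\theta_n\in K_n$ and $\theta_n-\theta_b\perp K_n$. So $\theta_a-\theta_n$ is the projection of $\theta_a-\theta_b$ on $K_n$, and $\|\theta_a-\theta_b\|^2=v_a-v_b$. Lemma 8 in Appendix A shows that adding one linear constraint multiplies the constant in Proposition 2 by at most $260$. With $A_k=648\cdot260^k$, it follows that
$$\Big|\Big\{\max_{a\le n\le b}|\theta_n-\theta_a|>u\Big\}\Big|\le A_k\frac{v_a-v_b}{u^2},\qquad u>0. \tag{4}$$

Let $\delta^2=v_m-v_N$. If $\delta=0$, the estimator is constant between $m$ and $N$, so assume $\delta>0$. For $l\ge0$, partition $\{m,\dots,N\}$ into *blocks of level $l$* according to the value of
$$\min\{\lfloor4^l(v_m-v_n)/\delta^2\rfloor,\;4^l-1\}.$$
These partitions are nested. There are at most $4^l$ blocks of level $l$, each an interval on which $v_n$ varies by at most $4^{-l}\delta^2$. Let $\Delta_{l,n}(x)$ be the maximum of $|\theta_a(x)-\theta_b(x)|$ over $a,b$ in the level $l$ block containing $n$. By (4),
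$$|\{\Delta_{l,n}\ge u\}|\le4A_k4^{-l}\delta^2/u^2 .$$
Define
$$b_l=\lambda2^{-l/2},\qquad E_{l,n}=\{(x,z):|z|\Delta_{l,n}(x)>b_l\}.$$

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set $J(\infty)=0$. Since $\Delta_{l,n}$ is constant on each edge of $T_N$, (1) and Minkowski's inequality give
$$\|\nu(E_{l,n})\|_2\le\int J\big(b_l/\Delta_{l,n}(x)\big)\,dx\le\frac{4A_k2^{-l}\delta^2}{\lambda^2}\cdot2\int_0^\infty rJ(r)\,dr. \tag{5}$$
For the second inequality, note that $\{J>y\}$ is an interval with endpoints $0$ and some $r_y$. The set where $b_l/\Delta_{l,n}\le r_y$ has length at most $4A_k4^{-l}\delta^2r_y^2/b_l^2$, and $\int_0^\infty r_y^2\,dy=2\int_0^\infty rJ(r)\,dr$.

By (2) and (5), the chaining bound of Lemma 9 in Appendix B applies with $\tau^2=4A_k\kappa^2\delta^2$. It gives
$$\mathbb P\Big(\max_{m\le n\le N}|\hat\beta_{n,j}-\hat\beta_{m,j}|>\lambda\Big)\le C_k\kappa^2\delta^2/\lambda^2 .$$
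Letting $N\to\infty$ proves (3). The right side of (3) vanishes as $m\to\infty$, so $\hat\beta_{n,j}$ is almost surely a Cauchy sequence.

Finally, (1) gives $\mathbb E(\int g\,dM)^2\le\kappa^2\|g\|^2$ for $g\in H_n$. Hence $\hat\beta_{n,j}$ is Cauchy in $L^2$ and $\mathbb E(\hat\beta_{n,j}-\beta_j)^2\le\kappa^2v_n$. The estimator is unbiased, and its variance is exactly $\sigma^2v_n$ when the covariance is $\sigma^2\mathbf V_n$. The statements about the limit follow. □

## 4. A maximal inequality for nested trees

This section proves Proposition 2. The tree $T=T_N$ is viewed as an electrical network in which resistance equals length. Currents were used as weights for root estimation by Evans et al. (2000). The background needed here is the maximum principle and the unique solvability of the Dirichlet problem on a finite network [Lyons and Peres (2016), Chapter 2].

### 4.1. Conductances

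A continuous function that is linear on edges is *harmonic* at a node if its derivatives in the directions leaving that node sum to zero. At a tip, this means that its slope is zero. Otherwise, slopes are always taken in the direction away from the root. The *primitive* of $g$ is the function $y\mapsto\langle g,h_y\rangle$. Let $S_n=\{o,1,\dots,n\}$. The primitive of any $g\in H_n$ is harmonic at all nodes outside $S_n$, because this is true of each $h_i$ with $i\le n$.

Fix a point $x$ in the interior of an edge. It splits $T$ into a lower side, made of the descendants of $x$, and an upper side, containing the root. On each side, consider the potential that equals $1$ at $x$, vanishes on $S_n$ and is harmonic at the other nodes. It takes values in $[0,1]$. Its slope at $x$ is denoted by $-p_n$ on the lower side and by $q_n$ on the upper side. These are effective conductances, with $p_n\ge0$ and $q_n>0$. Each depends only on the part of $S_n$ on its own side.

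By uniqueness, any function $u$ on one side that vanishes on $S_n$ and is harmonic at the other nodes of $T$ on that side satisfies
$$u'(x+)=-p_nu(x)\ \text{ (lower side)},\qquad u'(x-)=q_nu(x)\ \text{ (upper side)}. \tag{6}$$

Let $\psi_1,\dots,\psi_N$ be the Gram–Schmidt orthonormalization of $h_1,\dots,h_N$, and let $\phi_i$ be the primitive of $\psi_i$. Then $\phi_i$ vanishes on $S_{i-1}$, is positive at tip $i$ and is harmonic at the other nodes. So $\phi_i\ge0$. Applying (6) on the side that does not contain $i$ gives
$$\psi_i(x)=\begin{cases}q_i\phi_i(x)\ge0,&\text{if $i$ is below $x$},\\-p_i\phi_i(x)\le0,&\text{otherwise}.\end{cases} \tag{7}$$

Next apply (6) to the primitive $u$ of $h_x-P_nh_x$, which vanishes on $S_n$. We get $1-P_nh_x(x)=q_nu(x)$ and $P_nh_x(x)=p_nu(x)$. Therefore
$$\pi_n:=\frac{p_n}{p_n+q_n}=P_nh_x(x)=\sum_{i\le n}\phi_i(x)\psi_i(x). \tag{8}$$

### 4.2. Contribution of the descendants

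Let $I_{n,x}$ be minus the slope of the lower potential, extended by zero to the upper side. Harmonicity means that this current is conserved at nodes, so
$$I_{n,x}=\sum_{i\le n,\ i\text{ below }x}c_i(h_i-h_x),\qquad c_i\ge0,\quad\sum c_i=p_n. \tag{9}$$
Here $c_i$ is the current into tip $i$, which is nonnegative because the potential is.

For any tip $i$, the quantity $\langle I_{n,x},h_i\rangle$ is the drop in potential from $x$ to $i$ if $i$ is below $x$, and is zero otherwise. Thus
$$0\le\langle I_{n,x},h_i\rangle\le h_i(x),\quad\text{with equality on the right if }i\le n. \tag{10}$$
Define
$$F_n(x)=\langle I_{n,x},f\rangle,\qquad F^*(x)=\max_{0\le n\le N}|F_n(x)|,\qquad w_n(x)=\langle f-P_nf,h_x\rangle .$$
By (10), $\langle I_{n,x},P_nf\rangle=P_nf(x)$. By (9), $\langle I_{n,x},f-P_nf\rangle=-p_nw_n(x)$. Adding these gives
$$P_nf(x)=F_n(x)+p_nw_n(x). \tag{11}$$

The first term satisfies
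$$\|F^*\|\le2\|f\|. \tag{12}$$
To see this, I use the linearization method of Kolmogorov, Seliverstov and Plessner [Zygmund (1959), Chapter XIII]. Let $I_x=I_{n(x),x}$, where $n(x)$ is the first index attaining $F^*(x)$. If neither of $x,y$ is below the other, then $I_x$ and $I_y$ have disjoint supports. If $y$ is below $x$, then (9) for $I_x$ and (10) for $I_y$ give
$$\langle I_x,I_y\rangle=\sum c_i\langle h_i,I_y\rangle\le\sum c_ih_i(y)=I_x(y).$$

Take a bounded $g\ge0$ that vanishes near the tips, and let $W=\int g(x)I_x\,dx$. The function $W$ is bounded, because (10) bounds each $c_i$ by the inverse of the distance from $x$ to $i$. Moreover,
$$\|W\|^2\le\iint g(x)g(y)\big(I_x(y)+I_y(x)\big)\,dx\,dy=2\langle W,g\rangle ,$$
so $\|W\|\le2\|g\|$. Hence $\langle F^*,g\rangle\le\langle W,|f|\rangle\le2\|f\|\|g\|$. Taking the supremum over such $g$ proves (12).

### 4.3. Adding tips one at a time

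PROOF OF PROPOSITION 2. Replacing $f$ by $P_Nf$, we may write $f=\sum_{i\le N}a_i\psi_i$. Assume first that all $a_i\ge0$. Fix $s>0$ and a point $x$ interior to an edge. All functions below are evaluated at $x$.

Put $D_n=P_nf$ and $Q_n=D_n+q_nw_n$. Since $w_n=\sum_{i>n}a_i\phi_i\ge0$, identity (11) gives
$$D_n\ge-F^*,\qquad D_n=\pi_nQ_n+(1-\pi_n)F_n. \tag{13}$$
To bound $D_n$ from above, consider
$$L_n=D_n-(1-\pi_n)(F^*-F_n)=2D_n-\pi_nQ_n-(1-\pi_n)F^*. \tag{14}$$
Note that $L_0=-F^*$ and $L_n\le D_n\le L_n+2F^*$.

Suppose tip $n$ is not below $x$. Then $F_n=F_{n-1}$, while (7) and (8) give $D_n\le D_{n-1}$ and $\pi_n\le\pi_{n-1}$. The first expression in (14) shows that $L_n\le L_{n-1}$.

Suppose tip $n$ is below $x$. Then $q_n=q_{n-1}$, and by (7),
$$Q_n-Q_{n-1}=a_n\psi_n-q_na_n\phi_n=0 .$$
If $Q_n\le F^*+2s$, then (13) gives $L_n\le D_n\le F^*+2s$. Otherwise, (8) and the second expression in (14) give
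$$L_n-L_{n-1}=2a_n\psi_n-(Q_n-F^*)\phi_n\psi_n\le2\psi_n\,(a_n-s\phi_n)_+ .$$

By induction, $L_n\le F^*+2s+B$ for all $n$, where
$$B=2\sum_{i\le N}h_i\,\psi_i\,(a_i-s\phi_i)_+$$
is a sum of nonnegative terms. Together with (13), this yields
$$\max_n|P_nf|\le3F^*+2s+B .$$

Along the path from the root to tip $i$, the function $\phi_i$ increases from $0$ with slope $\psi_i$. A change of variable on each path gives
$$\int_TB\,dx\le2\sum_i\int_0^\infty(a_i-su)_+\,du=\frac{\|f\|^2}{s}.$$
By (12) and Markov's inequality,
$$\big|\{\max_n|P_nf|>9s\}\big|\le|\{F^*>2s\}|+|\{B>s\}|\le2\|f\|^2/s^2 .$$
This is the claim with constant $162$.

In general, write $f=f_1-f_2$ by separating positive and negative coefficients, so that $\|f_1\|^2+\|f_2\|^2=\|f\|^2$. Applying the bound to each part at level $\lambda/2$ gives the constant $648$. □

## 5. Consistency of estimators

Because (3) is quantitative, it turns a rate for the variance into an almost sure rate.

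**COROLLARY 3.** *If $M$ has dominated jumps and $v_\infty=0$, then for every $\epsilon>0$, almost surely*
$$\hat\beta_{n,j}-\beta_j=o\big(v_n^{1/2}\,|\log v_n|^{1/2+\epsilon}\big).$$

PROOF. Let $m_l$ be the first index with $v_{m_l}\le2^{-l}$. Apply (3) at $m_l$ with $\lambda_l=2^{-l/2}l^{(1+\epsilon)/2}$. The probabilities are summable and $\hat\beta_{n,j}\to\beta_j$. So almost surely, for all large $l$, we have $\sup_{n\ge m_l}|\hat\beta_{n,j}-\beta_j|\le2\lambda_l$. For a given $n$, use the $l$ with $2^{-l-1}<v_n\le2^{-l}$. □

In the rest of this section $\mathbf X^{(n)}=\mathbf 1$, so that $\hat\beta_n$ estimates the ancestral state. The big bang condition requires that, for every $s>0$, the number of leaves of $T_n$ truncated at distance $s$ from the root tends to infinity. For nested trees of bounded height, it is equivalent to $\mathbf 1^t\mathbf V_n^{-1}\mathbf 1\to\infty$ [Ho and Dinh (2022), Theorem 1]. Theorem 1 therefore has the following consequence.

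**COROLLARY 4.** *In every Lévy model on trees of bounded height, the GLS estimator of the ancestral state is strongly consistent if and only if the big bang condition holds.*

For this estimator, only the large jumps need to be dominated.

**PROPOSITION 5.** *If $\mathbf X^{(n)}=\mathbf 1$, all conclusions of Theorem 1 other than (3) remain true when (2) is replaced by $\int_1^\infty rJ(r)\,dr<\infty$.*

PROOF. The primitive of $\theta_n$ is $0$ at the root, equals $v_n$ at tips $1,\dots,n$ and is harmonic at the other nodes. It is therefore at most $v_n$, so its slopes $c_{n,i}$ on the pendant edges are nonnegative. They sum to one. Hence $0\le\theta_n\le1$ and $\Delta_{l,n}\le1$.

We may thus replace $J(r)$ by $J(\max(r,b_l))$ in (5). By the first bound in (1), we may also assume $J(r)\le\kappa^2/r^2$. Then
$$2\int_0^\infty rJ(\max(r,b_l))\,dr\le\kappa^2+2\kappa^2\log_+(1/b_l)+2\int_1^\infty rJ(r)\,dr\le(l+1)c_\lambda,$$
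for some $c_\lambda\ge\kappa^2$ that does not depend on $l$, $m$ or $N$. Lemma 9 applies with $\tau^2=4A_1c_\lambda\delta^2$. So for each $\lambda$, the left side of (3) still vanishes as $m\to\infty$. The rest of the proof is unchanged. □

## 6. Phase transition for heterogeneous jumps

Let $\mathcal L$ be any nonempty family of Lévy processes with mean $0$ and variance $t$ at time $t$. In an *$\mathcal L$-model*, each grafted segment is cut into finitely many pieces. The trait changes independently on the pieces, each following some member of $\mathcal L$. Every such model has covariance $\mathbf V_n$. Define
$$J(r)=\sup\Lambda(|z|>r)\le r^{-2},$$
where the supremum is over the Lévy measures of the members of $\mathcal L$.

**THEOREM 6.** (a) *The GLS estimator converges almost surely for all nested trees, all $\mathcal L$-models and all designs if and only if $\int_0^\infty rJ(r)\,dr<\infty$.*

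(b) *The GLS estimator of the ancestral state converges almost surely for all nested trees and all $\mathcal L$-models if and only if $\int_1^\infty rJ(r)\,dr<\infty$.*

*In either case, if the integral diverges, there is an example with $k=1$ and all tips at height one in which $v_n\to0$ but $\limsup_n|\hat\beta_n|=\infty$ almost surely.*

The examples are built from finite trees on which Proposition 2 is sharp at many scales at once. The tree $\mathcal G_m$ has edges at levels $0,\dots,m$, and those at level $l$ have length $2^l$. There is one edge at level $0$, and each edge at a level $l<m$ has four daughters. The height is $2^{m+1}-1$.

Number the tips from left to right, so that the tips below any edge are consecutive. On this tree, let $g_n\in H_n$ be determined by $\langle g_n,h_i\rangle=1$ for $i\le n$, with $g_0=0$. Its coefficients on the $h_i$ are $\mathbf V_n^{-1}\mathbf 1$. Put $\Gamma_n=\|g_n\|^2=\mathbf 1^t\mathbf V_n^{-1}\mathbf 1$ and $g^*=\max_n|g_n|$.

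**LEMMA 7.** *Let $m\ge3$. The sequence $\Gamma_n$ increases to a final value in $[1/2,1]$, and*
$$|\{g^*\ge u\}|\ge\frac1{48u^2}\qquad\text{for }2^{-m/2}<u\le1/2. \tag{15}$$
*Consequently, for every $a>0$,*
$$\int_{\mathcal G_m}J(a/g^*)\,dx\ge\frac1{24a^2}\int_{2a}^{a2^{m/2}}rJ(r)\,dr. \tag{16}$$

PROOF. Consider an edge $e$ with descendant tips $n+1,\dots,n'$, and let $\bar h_e$ be the average of their path indicators. The path from the root through $e$ has length less than $2t_e$. The $d$th generation of edges below $e$ contributes $4^d\cdot2^dt_e\cdot4^{-2d}=2^{-d}t_e$ to $\|\bar h_e\|^2$. Hence $\|\bar h_e\|^2\le3t_e$.

By symmetry, tips $n+1,\dots,n'$ have equal coefficients in $g_{n'}$. So $g_{n'}-g_{n'}(e)\bar h_e\in H_n$. Since $g_n=P_ng_{n'}$,
$$\Gamma_{n'}-\Gamma_n=\|g_{n'}-P_ng_{n'}\|^2\le3t_e\,g^*(e)^2. \tag{17}$$

For the edge at level $0$, we have $n=0$ and $1\le\|\bar h_e\|^2\le2$. This gives $g_{n'}(e)=\Gamma_{n'}=\|\bar h_e\|^{-2}\in[1/2,1]$. On a pendant edge, $t_eg_n(e)^2\le\Gamma_n\le1$ for every $n$, so $g^*\le2^{-m/2}$ there.

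Fix $u$ as in (15). Let $\mathcal E$ consist of the first edge with $g^*<u$ on each path from the root to a tip. These edges partition the tips into intervals, and summing (17) gives
$$\tfrac12\le3u^2\sum_{e\in\mathcal E}t_e .$$
Each edge of $\mathcal E$ has a parent on which $g^*\ge u$. The daughters of an edge have a total length eight times its own. Thus $\sum_{\mathcal E}t_e\le8|\{g^*\ge u\}|$, which proves (15).

It follows that for every $r_0>0$,
$$|\{a/g^*<r_0\}|\ge\frac1{24a^2}\int_{2a}^{a2^{m/2}}r\,\mathbf 1_{r<r_0}\,dr .$$
Integrating over the level sets of $J$ gives (16). □

In particular, $\|g^*\|^2\ge(m/2-1)(\log2)/24$, although the $g_n$ are the projections of one function of norm at most one. So Proposition 2 cannot be strengthened to an $L^2$ bound.

PROOF OF THEOREM 6. An $\mathcal L$-model satisfies (1) with $R_e=1$. Sufficiency therefore follows from Theorem 1 and Proposition 5.

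For necessity, I construct a tree in stages $d=1,2,\dots$ such that $v_n\to0$ and, with $\theta^*=\sup_n|\theta_n|$,
$$\int_{\text{stage }d}J(d/\theta^*)\,dx\ge1\qquad\text{for every }d. \tag{18}$$

*Large jumps.* Suppose $\int_1^\infty rJ(r)\,dr=\infty$, and take $\mathbf X^{(n)}=\mathbf 1$. Start with a spine of length one, ending at tip 1. At stage $d$, choose an integer $m\ge d+2$. Visit the $2^{m-d-1}$ multiples $s$ of $2^{-m}$ in $[2^{-d-1},2^{-d})$ in decreasing order. At depth $s$ on the spine, graft a copy of $\mathcal G_m$ with lengths multiplied by
$$\eta=\frac{1-s}{2^{m+1}-1}\in[2^{-m-2},2^{-m}],$$
and sample its tips from left to right. All tips are at height one.

When $i$ tips of this copy have been sampled, the covariance matrix is
$$s\mathbf 1\mathbf 1^t+\operatorname{diag}(\mathbf V_{\rm old},\eta\mathbf V_i^{\mathcal G}),$$
where $\mathbf V_{\rm old}$ corresponds to the earlier tips and $\mathbf V_i^{\mathcal G}$ to the first $i$ tips of $\mathcal G_m$. The first term does not affect the optimal weights, since they sum to one. The earlier tips share a stem of length at least $2^{-m}$ below depth $s$, so $\Gamma_{\rm old}=\mathbf 1^t\mathbf V_{\rm old}^{-1}\mathbf 1\le2^m$. On the copy, we therefore have
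$$\theta_n=\frac{g_i}{\eta\Gamma_{\rm old}+\Gamma_i},\qquad\text{and hence}\qquad\theta^*\ge g^*/2 .$$

The factors $\eta$ of stage $d$ sum to at least $2^{-d-3}$. By (16) with $a=2d$, the integral in (18) is at least
$$\frac{2^{-d-3}}{96d^2}\int_{4d}^{2d\,2^{m/2}}rJ(r)\,dr,$$
which exceeds one if $m$ is chosen large enough. When a copy is complete, $v_n\le s+2\eta$. So $v_n\to0$.

*Small jumps.* Suppose $\int_0^1rJ(r)\,dr=\infty$. At stage $d$, graft one copy of $\mathcal G_m$ at the root, scaled by $\eta=1/(2^{m+1}-1)$, and sample it from left to right. Use a single predictor, equal to $\sqrt\eta$ on the tips of this copy.

Each completed copy adds between $1/2$ and $1$ to $1/v_n=\mathbf X^{(n)t}\mathbf V_n^{-1}\mathbf X^{(n)}$. Hence $v_n\to0$, and $v_n\ge1/d$ during stage $d$. On the current copy $\theta_n=v_ng_i/\sqrt\eta$, so $\theta^*\ge g^*/(d\sqrt\eta)$. Apply (16) with $a=d^2\sqrt\eta$, noting that $\eta2^m\ge1/2$. For large $m$, the integral in (18) is at least
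$$\frac1{24d^4}\int_{2d^2\sqrt\eta}^{1/\sqrt2}rJ(r)\,dr .$$
This too exceeds one if $m$ is chosen large enough.

*Divergence.* In either construction, give each edge $e$ of stage $d$ a member of $\mathcal L$ whose Lévy measure satisfies
$$\Lambda\big(|z|>d/\theta^*(e)\big)\ge\tfrac12J\big(d/\theta^*(e)\big).$$
Give the spine, if there is one, any fixed member. By (18), for every $K$ the Poisson process of jumps has infinite mean on the set $\{(x,z):|z|\theta^*(x)>4K\}$. A jump in this set therefore occurs almost surely.

Let $M'$ be an independent copy of $M$, and set
$$Z_t=\Big(\int_0^t\theta_n\,d(M-M')\Big)_{n\le N}.$$
This process has independent symmetric increments in $\mathbb R^N$, which we equip with the maximum norm. Almost surely $M$ and $M'$ have no common jump. So a jump of $M$ with $|z|\max_{n\le N}|\theta_n(x)|>4K$ forces $\sup_t|Z_t|_\infty>2K$. By Lévy's inequality [Ledoux and Talagrand (1991), Proposition 2.3], the probability of such a jump is at most
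$$2\,\mathbb P\big(|Z_{|T_N|}|_\infty>2K\big)\le4\,\mathbb P\Big(\max_{n\le N}|\hat\beta_n-\beta|>K\Big).$$
Letting $N\to\infty$ and then $K\to\infty$ gives $\mathbb P(\sup_n|\hat\beta_n|=\infty)\ge1/4$.

The limiting tree has countably many edges, and $\hat\beta_n-\beta=\sum_e\theta_n(e)\xi_e$, where the increments $\xi_e$ are independent. Each $\theta^*(e)$ is finite, because $t_e\theta_n(e)^2\le v_1$. So unboundedness does not depend on any finite set of the $\xi_e$. By Kolmogorov's zero–one law, it has probability one. □

## 7. Applications and discussion

The variance of a GLS estimator depends only on second moments. Theorem 1 thus gives variance calculations made for Brownian errors the same consequences for strong consistency in every Lévy model. Theorem 6 shows that this is not automatic: independent edge increments with the correct variances are not enough. Conditions (1) and (2) also cover several other common models.

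*Variable rates.* Suppose a Lévy process is run along the tree at an independent random speed $R(x)$, with $\sup_x\mathbb ER(x)^2<\infty$. Then $M$ has dominated jumps, with $R_e$ proportional to the average speed on $e$. Speeds on different lineages may be arbitrarily dependent, and they need not be known to compute the estimator.

*Stabilizing selection.* Consider an OU trait with known strength $\alpha>0$ and a fixed root state, driven by a centered Lévy process with finite variance. Assume the trees have height at most $H$. Apply the usual rescaling: multiply the centered trait at depth $t$ by $e^{\alpha t}$, and replace that depth by $(e^{2\alpha t}-1)/(2\alpha)$. The result is a martingale whose covariance is proportional to the shared ancestry matrix of the new tree. It has dominated jumps, with $J(r)=\Lambda(|z|>re^{-\alpha H})$. Rescaling the rows of a linear model does not change GLS, so Theorem 1 applies to the estimator computed with the OU covariance.

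*Measurement error.* Add centered i.i.d. errors $\xi_i$ to a Lévy model, independently of the trait, with variance $c\sigma^2$ for a known $c>0$. This amounts to extending each pendant edge by a length $c$, on which $M$ makes the single jump $\xi_i$. The jumps remain dominated, with $J(r)$ increased by $\mathbb P(|\xi_1|>r)/c$. Again, a second moment suffices.

*Open questions.* The constant obtained for (3) is exponential in $k$, and its true order would matter for models with many lineage effects. The results also treat the tree and parameters such as $\alpha$ as known. Whether almost sure convergence survives their estimation is not settled here. Neither is the case of OU traits with jumps on trees of unbounded height.

## APPENDIX A: LINEAR CONSTRAINTS

Say that subspaces $\{0\}=K_0\subset\cdots\subset K_N$ of $H_N$ *have constant $A$* if their orthogonal projections $\Pi_n$ satisfy
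$$|\{\max_n|\Pi_nf|>\lambda\}|\le A\|f\|^2/\lambda^2\qquad\text{for all }f\text{ and }\lambda>0.$$
The next lemma handles predictors one at a time, in the spirit of Lai, Robbins and Wei (1979).

**LEMMA 8.** *If the $K_n$ have constant $A$, then for any $u$ the spaces $K_n\cap u^\perp$ have constant $260A$.*

PROOF. The projection of $f$ on $K_n\cap u^\perp$ is $\Pi_nf-\gamma_n\Pi_nu$, where $\gamma_n=\langle f,\Pi_nu\rangle/\|\Pi_nu\|^2$, and $\gamma_n=0$ if $\Pi_nu=0$. The maximum of $|\Pi_nf|$ exceeds $\lambda/2$ on a set of length at most $4A\|f\|^2/\lambda^2$.

For $l\in\mathbb Z$, let $n_l$ be the last index with $\|\Pi_{n_l}u\|\le2^l$. Put
$$\alpha_l=\|(\Pi_{n_l}-\Pi_{n_{l-1}})f\|,\qquad\bar\alpha_l=\sum_{i\ge0}2^{-i}\alpha_{l-i}.$$
By orthogonality and Young's inequality, $\sum_l\bar\alpha_l^2\le4\|f\|^2$.

Suppose $n_{l-1}<n\le n_l$. Then $\Pi_nu$ is the sum over $i\le l$ of the vectors $(\Pi_{n_i}-\Pi_{n_{i-1}})\Pi_nu$, whose norms are at most $2^i$. Hence $|\langle f,\Pi_nu\rangle|\le2^l\bar\alpha_l$. Since $\|\Pi_nu\|>2^{l-1}$, we get $|\gamma_n|\le4\cdot2^{-l}\bar\alpha_l$. The hypothesis, applied to $\Pi_{n_l}u$, now gives
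$$\Big|\Big\{\max_{n_{l-1}<n\le n_l}|\gamma_n\Pi_nu|>\lambda/2\Big\}\Big|\le64A\bar\alpha_l^2/\lambda^2 .$$
These ranges cover every $n$ with $\Pi_nu\ne0$, and the bounds sum to at most $256A\|f\|^2/\lambda^2$. □

## APPENDIX B: CHAINING

The method below is the chaining with adaptive truncation of Ossiander (1987). It was developed for weak $L^2$ brackets by Andersen et al. (1988), and for martingales with jumps by Nishiyama (2000, 2007). I prove the version needed here. The notation is that of the proof of Theorem 1, and $C$ denotes absolute constants.

**LEMMA 9.** *Assume the first bound in (1). Suppose that, for some $\tau\ge\kappa\delta$,*
$$\|\nu(E_{l,n})\|_2\le(l+1)2^{-l}\tau^2/\lambda^2\qquad\text{for all }l\ge0\text{ and }m\le n\le N.$$
*Then*
$$\mathbb P\Big(\max_{m\le n\le N}\Big|\int(\theta_n-\theta_m)\,dM\Big|>\lambda\Big)\le C\tau^2/\lambda^2 .$$

PROOF. Dividing $M$, $\kappa$ and $\tau$ by $\lambda$, we may take $\lambda=1$, so that $b_l=2^{-l/2}$. We may also assume $\tau\le1$, since otherwise the bound is trivial.

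Write $M=M^c+\int z\,d(\mu-\nu)$, where $M^c$ is the continuous part. Then $\langle M\rangle=\langle M^c\rangle+\int z^2\,d\nu$. A compensated integral $\int U\,d(\mu-\nu)$ has jumps at most $2\sup|U|$ and predictable variation at most $\int U^2\,d\nu$.

A square-integrable martingale $Z$ starting at $0$, with jumps at most $b$, satisfies at the terminal time
$$\mathbb EZ^4\le C\big(\mathbb E\langle Z\rangle^2+b^2\,\mathbb E\langle Z\rangle\big). \tag{19}$$
Indeed, $\mathbb EZ^4\le C\,\mathbb E[Z]^2$ by the Burkholder–Davis–Gundy inequality. Also, $[Z]-\langle Z\rangle$ is the compensated sum of squared jumps. Its second moment is at most the expected sum of their fourth powers, and hence at most $b^2\mathbb E\langle Z\rangle$.

Let $n[l]$ be the first index in the level $l$ block of $n$. Then $n[0]=m$, and $\theta_{n[l]}=\theta_n$ for all large $l$. For $l\ge1$, put $d_{l,n}=\theta_{n[l]}-\theta_{n[l-1]}$. We have $|d_{l,n}|\le\Delta_{l-1,n}$ and $\|d_{l,n}\|^2\le4^{1-l}\delta^2$. By (1),
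$$\Big\|\int d_{l,n}^2\,d\langle M\rangle\Big\|_2\le4^{1-l}\tau^2. \tag{20}$$

For the continuous part, use the decomposition $\theta_n-\theta_m=\sum_{l\ge1}d_{l,n}$. For the jump part, let $O_{l,n}$ be the complement of $\bigcup_{i<l}E_{i,n}$. Stopping the same sum at the first $l$ with $(x,z)\in E_{l,n}$ gives
$$z(\theta_n-\theta_m)=\sum_{l\ge1}z\,d_{l,n}\mathbf 1_{O_{l,n}}+\sum_{l\ge0}z(\theta_n-\theta_{n[l]})\mathbf 1_{O_{l,n}\cap E_{l,n}}. \tag{21}$$
All these sums have finitely many nonzero terms.

For $l\ge1$, the $l$th term of the last sum is bounded in absolute value by $b_{l-1}\mathbf 1_{E_{l,n}}$. Its compensated integral is therefore bounded in absolute value by
$$b_{l-1}(\mu-\nu)(E_{l,n})+2b_{l-1}\nu(E_{l,n}). \tag{22}$$

At level $l\ge1$, there are thus three martingales to control:
$$\int d_{l,n}\,dM^c,\qquad\int z\,d_{l,n}\mathbf 1_{O_{l,n}}\,d(\mu-\nu),\qquad b_{l-1}(\mu-\nu)(E_{l,n}).$$
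Each depends on $n$ only through its level $l$ block and has jumps at most $2b_{l-1}$. By (20) and the hypothesis, each has a predictable variation with $L^2$ norm at most $4(l+1)4^{-l}\tau^2$. Summing (19) over at most $4^l$ blocks bounds the fourth moment of each maximum over $n$ by $C(l+1)^22^{-l}\tau^2$. The fourth roots are summable in $l$. So the sum $W_1$ of all these absolute maxima satisfies
$$\mathbb EW_1^4\le C\tau^2 .$$

For the second term of (22), the hypothesis gives
$$\mathbb E\max_nb_{l-1}\nu(E_{l,n})\le b_{l-1}2^l\max_n\|\nu(E_{l,n})\|_2\le(l+1)b_{l-1}\tau^2. \tag{23}$$

It remains to treat the term $l=0$ in (21). The set $E_0=E_{0,n}$ does not depend on $n$, and $\mathbb P(\mu(E_0)>0)\le\mathbb E\nu(E_0)\le\tau^2$. When $\mu(E_0)=0$, only the compensator contributes, and its contribution is $-\sum_{l\ge1}\int_{E_0}z\,d_{l,n}\,d\nu$. By the Cauchy–Schwarz inequality and (20),
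$$\mathbb E\max_n\Big|\int_{E_0}z\,d_{l,n}\,d\nu\Big|\le\big(\mathbb E\nu(E_0)\big)^{1/2}\big(2^l4^{1-l}\tau^2\big)^{1/2}\le2^{1-l/2}\tau^2. \tag{24}$$

The bounds (23) and (24) are summable in $l$. Outside an event of probability at most $\tau^2$, the maximum in the lemma is therefore at most $W_1+W_2$, where $W_2\ge0$ and $\mathbb EW_2\le C\tau^2$. Markov's inequality gives $\mathbb P(W_1>1/2)+\mathbb P(W_2>1/2)\le C\tau^2$. □
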